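# LEARNING RATIONAL EXPECTATIONS FROM A SINGLE PRIOR: WEAK MERGING WITH FEEDBACK AND DELAY

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider economies with finitely many outcomes per period, in which the law of the next outcome depends continuously on the past, the season and forecasts of the whole future. With public information, a single prior weakly merges with the truth it generates in all these economies, and almost surely every limit point of its forecasts is a rational expectations equilibrium. When agents see each other's signals with delays, a prior that weakly merges for every agent in all strictly positive economies exists if and only if the delays are bounded.

## 1. Introduction and Conventions

An agent who updates a prior $\nu$ while the data are drawn from $\mu$ ends up forecasting correctly, provided that $\mu\ll\nu$ (Blackwell and Dubins, 1962). From this, Kalai and Lehrer (1990, 1993) derived convergence to equilibrium in dynamic economies and repeated games. Kalai and Lehrer (1994) showed that absolute continuity is also necessary for correct forecasts of the entire future. Hoping to reach equilibrium under weaker assumptions, they proposed weak merging, which concerns finite horizons only. They also found that it is sensitive to the timing of information.

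In an economy $\mu$ is not given in advance. Agents act on their forecasts, so a change in $\nu$ changes $\mu$. We ask whether there is a prior that does not depend on the economy and yet weakly merges with whatever truth it brings about.

Section 2 contains the construction. The prior is a mixture of countably many hypotheses. The important ones say that the economy follows a given model, except that it bends slightly toward whatever is expected. Such a hypothesis is usually false. But if the model is approximately right, it gains in expected log-likelihood against the prior whenever the forecast is badly wrong, and it never loses. Being part of the prior, it can gain only a bounded amount.

Section 3 treats public information and a finite outcome set. An economy is any continuous map from the past, the season and the forecast to the law of the next outcome. Continuity is in the product topology, so memory must fade. One prior weakly merges in all these economies, and almost surely its forecasts approach the set of rational expectations equilibria (Theorem 2). No stability, uniqueness, ergodicity or parametric form is assumed. The prior can be chosen arbitrarily close in total variation to any given opinion. Weak merging extends to real prices in a compact set, when their densities vary continuously in $L^1$ (Theorem 3). Absolute continuity could not deliver Theorem 2: whatever the prior, the truth in a generic economy is singular to it.

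Section 4 takes up differential information, including the example of delayed observation in Kalai and Lehrer (1994). For any given information sequences, one prior makes all forecast errors vanish on average in every continuous economy (Theorem 4). When agents see each other's signals with delays, weak merging in all strictly positive continuous economies is attainable exactly when the delays are bounded (Theorem 5).

Earlier convergence results restrict the economy or weaken the conclusion. Least squares learning needs expectational stability (Evans and Honkapohja, 2001). In Bray and Kreps (1987) the economy is drawn from the agents' prior; see also Blume and Easley (1993). Hypothesis testing (Foster and Young, 2003; Norman, 2012) and calibration (Kakade and Foster, 2008) keep play near equilibrium for most of the time. A recent preprint (arXiv:2612.12276) obtains almost sure convergence to Walrasian prices in a model of a bourse. Closest to Theorem 2 is Noguchi (2015b). For each $\varepsilon$ he constructs priors that lead to $\varepsilon$-Nash equilibrium in all slightly perturbed repeated games. In Corollary 2 below there is no $\varepsilon$, and the limits are subgame perfect equilibria of the perturbed game. Without feedback, the sets of measures with which one prior can weakly merge are characterized in Noguchi (2015a).

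The method also has antecedents. Priors defined by a fixed point appear in Levin (1976), Bray and Kreps (1987) and Leike, Taylor and Fallenstein (2016). Kosoy (2017), building on Vovk, Takemura and Shafer (2005) and Garrabrant et al. (2016), takes countably many convex sets of measures and constructs forecasts that approach each set containing the truth. We borrow the idea of testing a forecast against a convex set. Her forecasts need not be the conditionals of one prior, and her sets are fixed in advance, while ours move with the forecasts of the future.

Our positive results are existence theorems. They give no algorithm, select no equilibrium, and say nothing about priors that agents choose independently of each other.

Let $A_1,A_2,\dots$ be finite sets and $\Omega=\prod_t A_t$. Outside Section 2 and the proof of Theorem 3, every $A_t$ equals one set $A$ with $|A|\ge2$. A history is identified with its cylinder. The realized history of length $t$ is $h_t$, and $\mathcal H_t$ is the partition into such histories. A *prior* is a probability measure on $\Omega$ that gives every history positive probability. Measures carry the weak topology. We write $\nu(\cdot|h)$ for the law of the next outcome and $\|p-q\|=\max_B|p(B)-q(B)|$. Expectations and almost sure statements refer to the true measure $\mu$.

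An *information sequence* is a sequence of partitions $(\mathcal P_t)_{t\ge0}$ in which both $\mathcal P_{t+1}$ and $\mathcal H_t$ refine $\mathcal P_t$. It need not reveal everything in the end. The realized cell is $P_t$.

**Definition 1:** The error at date $t$ and horizon $\ell$ is
$$e_t^\ell=\max_{B\in\sigma(\mathcal P_{t+\ell})}|\mu(B|P_t)-\nu(B|P_t)|.$$
The prior $\nu$ *weakly merges* to $\mu$ in $(\mathcal P_t)$ if $e^\ell_t\to0$ a.s. for every $\ell$. It *almost weakly merges* if $T^{-1}\sum_{t<T}e^\ell_t\to0$ a.s. for every $\ell$.

When no sequence is named, $(\mathcal H_t)$ is meant. We put $e_t=\|\mu(\cdot|h_t)-\nu(\cdot|h_t)\|$.

## 2. Self-Fulfilling Hypotheses

**Definition 2:** A *feedback map* $F$ assigns to each history $h$ of length $t$ and each prior $\nu$ a distribution $F(h,\nu)$ on $A_{t+1}$, continuously in $\nu$. The measure with these transition probabilities is denoted by $\mu[F,\nu]$.

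The first lemma says how to bend a model's prediction $f$ toward a forecast $p$. The operation is the reverse information projection, and inequality (2) below is its familiar property (see Li, 1999).

**Lemma 1:** Let $f$ and $p$ be distributions on a finite set, with $p$ strictly positive, and let $0<\varepsilon\le1$. Among distributions $r$ with $\|r-f\|\le\varepsilon$, the function $\sum_a p(a)\log r(a)$ has a unique maximizer $r=R_\varepsilon(f,p)$. It is strictly positive and continuous in $(f,p)$. If $\|q-f\|\le\varepsilon$, then
$$\sum_a q(a)\log\frac{r(a)}{p(a)}\ \ge\ \tfrac12\big[(\|p-q\|-4\varepsilon)^+\big]^2. \tag{1}$$

**Proof:** The feasible set is compact and convex, and it contains the strictly positive point $(1-\varepsilon)f+\varepsilon p$. Hence a maximizer exists and is strictly positive. It is unique by strict concavity. The feasible set varies continuously with $f$, so the maximum theorem, applied to $\prod_a r(a)^{p(a)}$, gives continuity.

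The derivative of the objective at $r$ in the direction $q-r$ is nonpositive. With $\xi(a)=p(a)/r(a)$, this reads
$$\sum_a q(a)\xi(a)\le1. \tag{2}$$
For all $\xi>0$ we have $-\log\xi\ge1-\xi+\frac12[(1-\xi)^+]^2$. By (2) and Jensen's inequality, the left side of (1) is therefore at least $\frac12S^2$, where $S=\sum_a q(a)(1-\xi(a))^+$.

Since $\|r-q\|\le2\varepsilon$ and $0\le(1-\xi)^+\le1$,
$$\|p-r\|=\sum_a r(a)(1-\xi(a))^+\le S+2\varepsilon .$$
Thus $\|p-q\|\le S+4\varepsilon$, and (1) follows. //

If $\|p-f\|\le\varepsilon$, then $R_\varepsilon(f,p)=p$. In other words, the bent model fulfills every forecast that is close to its own prediction.

**Theorem 1:** Let $F_1,F_2,\dots$ be feedback maps, let $\lambda$ be any probability measure on $\Omega$, and let $0<\alpha\le1$. There is a prior $\nu\ge(1-\alpha)\lambda$ with the following properties for all $k,n\ge1$.

(a) $\mu[F_k,\nu]\le(6k^2/\alpha)\,\nu$.

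(b) Suppose that a probability measure $\mu$ satisfies $\|\mu(\cdot|h)-F_k(h,\nu)\|\le1/n$ whenever $\mu(h)>0$. Then
$$E\sum_{t\ge0}\big[(e_t-4/n)^+\big]^2\le2\log(12k^2n^2/\alpha). \tag{3}$$
If the supposition holds only for sufficiently long histories, the left side of (3) is still finite.

**Proof:** By Lemma 1,
$$G_{kn}(h,\nu)=R_{1/n}\big(F_k(h,\nu),\,\nu(\cdot|h)\big)$$
is a feedback map. Put $w_k=\alpha/(3k(k+1))$ and $w_{kn}=w_k/(n(n+1))$. Let $u$ be the uniform product measure, and let $D$ be the set of probability measures $\nu\ge(\alpha/3)u$. This is a nonempty compact convex set of priors. On $D$ define
$$\Phi(\nu)=(1-\alpha)\lambda+\frac\alpha3\,u+\sum_k w_k\,\mu[F_k,\nu]+\sum_{k,n}w_{kn}\,\mu[G_{kn},\nu].$$
The weights add up to one, so $\Phi$ maps $D$ into $D$. The probability that $\Phi(\nu)$ gives to a history is a uniformly convergent series of finite products of continuous functions of $\nu$. Hence $\Phi$ is continuous, and the Schauder–Tychonoff theorem provides a fixed point $\nu$. The inequality $\nu\ge(1-\alpha)\lambda$ and part (a) are immediate.

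For (b), suppose that the assumption holds for histories of length at least $t_0$. Let $\rho=\mu[G_{kn},\nu]$ and $L_t=\log(\rho(h_t)/\nu(h_t))$. Each $L_t$ takes finitely many finite values. Since $\nu\ge w_{kn}\rho$,
$$L_t\le\log(1/w_{kn})\le\log(12k^2n^2/\alpha).$$
For $t\ge t_0$ apply (1) with $f=F_k(h_t,\nu)$, $p=\nu(\cdot|h_t)$ and $q=\mu(\cdot|h_t)$. This gives
$$E(L_{t+1}-L_t\mid h_t)\ge\tfrac12\big[(e_t-4/n)^+\big]^2 .$$
Summing over $t$,
$$E\sum_{t\ge t_0}\big[(e_t-4/n)^+\big]^2\le2\log(12k^2n^2/\alpha)-2EL_{t_0}.$$
As $L_0=0$, both claims follow. //

We also need the passage from one step to finitely many, noted in Remark 4 of Kalai and Lehrer (1994).

**Lemma 2:** If $e_t\to0$ a.s., then $\nu$ weakly merges to $\mu$.

**Proof:** Replace the next $\ell$ transitions of $\mu$ by those of $\nu$, one at a time, starting from the last. This gives
$$e^\ell_t\le E(e_t+\dots+e_{t+\ell-1}\mid h_t)\le\ell\,E\big(\sup_{s\ge t}e_s\mid h_t\big).$$
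The last conditional expectation is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero a.s. //

**Corollary 1:** Suppose that a feedback map $F$ can be approximated, uniformly in $(h,\nu)$, by maps from the list $F_1,F_2,\dots$. Then the prior of Theorem 1 weakly merges to $\mu[F,\nu]$.

**Proof:** For each $n$ some $F_k$ is within $1/n$ of $F$. By (3), $\limsup e_t\le4/n$ a.s. Let $n\to\infty$ and apply Lemma 2. //

Inequality (3) also counts mistakes. If $F_k$ is within $1/n$ of $F$, the expected number of dates with $e_t\ge5/n$ is at most $2n^2\log(12k^2n^2/\alpha)$.

**Remark 1:** Theorem 1 and Corollary 1 do not need a common prior. Let the maps depend on priors $\nu^1,\dots,\nu^I$, and let agent $i$ start from his own opinion $\lambda^i$. In his mixture, bend each model toward $\nu^i(\cdot|h)$. A fixed point in $D^I$ then gives the same conclusions for every $\nu^i$.

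## 3. Economies with Public Information

The *situation* $x(h)$ after a history of length $t$ has two parts. One is the list of past outcomes, read backward and padded with blanks. The other is the season, by which we mean the residues of $t$ modulo all positive integers. Let $X$ be the closure of the set of situations in the product topology. Appending a finite string $w$ of outcomes is a continuous map $x\mapsto xw$ of $X$.

A *forecast* $\sigma$ assigns to each finite string $w$ a distribution $\sigma(w)\in\Delta(A)$ for the outcome that would follow $w$. Let $\Sigma$ be the set of forecasts, with the product topology. We write $\sigma[w]$ for the probability of $w$ under $\sigma$, and $\sigma_w(w')=\sigma(ww')$ for the updated forecast. After $h$, the prior $\nu$ makes the forecast $\nu_h(w)=\nu(\cdot|hw)$. Both $X$ and $\Sigma$ are compact and metrizable.

**Definition 3:** An *economy* is a continuous map $F:X\times\Sigma\to\Delta(A)$. We identify it with the feedback map $F(x(h),\nu_h)$. It is *strictly positive* if it always gives every outcome positive probability. A pair $(x,\sigma)$ is a *rational expectations equilibrium* of $F$ if
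$$\sigma(w)=F(xw,\sigma_w)\quad\text{whenever }\sigma[w]>0. \tag{4}$$

The map $F$ summarizes preferences, technology and market rules. Agents may look infinitely far ahead. State variables that do not fade must be recorded in the outcome. Some continuity is needed, since an economy that always produces the least expected outcome defeats every prior.

**Theorem 2:** For every $\lambda$ and $0<\alpha\le1$ there is a prior $\nu\ge(1-\alpha)\lambda$ such that, in every economy $F$,

(i) $\nu$ weakly merges to $\mu=\mu[F,\nu]$;

(ii) almost surely, every limit point of $(x(h_t),\nu_{h_t})$ is a rational expectations equilibrium of $F$.

**Proof:** Since $X\times\Sigma$ is compact and metrizable, the economies form a separable space under the uniform distance. Apply Theorem 1 to a dense sequence. Corollary 1 gives (i).

Fix a path on which $e^\ell_t\to0$ for every $\ell$, and let $(x(h_t),\nu_{h_t})\to(x,\sigma)$ along a subsequence. For every string $w$, both $\nu(h_tw|h_t)$ and $\mu(h_tw|h_t)$ tend to $\sigma[w]$ along it. If $\sigma[w]>0$, division gives $\mu(\cdot|h_tw)\to\sigma(w)$. But
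$$\mu(\cdot|h_tw)=F\big(x(h_t)w,(\nu_{h_t})_w\big)\to F(xw,\sigma_w).$$
This proves (4). //

By compactness, (ii) says that the distance to the set of equilibria tends to zero.

Repeated games are an example. Let $A=\prod_iA^i$ be the set of action profiles, and let monitoring be perfect. In a *perturbed game*, player $i$ has a discount factor $\delta_i<1$ and receives $U_i(a)+v_i(p)$ in a period in which he mixes with $p$ and the profile $a$ is played. The function $v_i$ is continuous and strictly concave. We require that adding any linear function to it yields a completely mixed maximizer. A positive multiple of entropy qualifies. A prior $\nu$ gives each player a belief about the others: after $h$ they mix independently, according to the marginals of $\nu(\cdot|h)$.

**Corollary 2:** Let all players respond optimally to the beliefs given by the prior of Theorem 2. In every perturbed game, their continuation strategies converge a.s., in the product topology, to the set of subgame perfect equilibria of that game.

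**Proof:** Let $\sigma^{-i}$ be the product of the opponents' marginals of $\sigma$ at the empty string. The equation
$$W_i(\sigma)=\max_p\Big\{v_i(p)+\sum_a p(a^i)\,\sigma^{-i}(a^{-i})\,[U_i(a)+\delta_iW_i(\sigma_a)]\Big\}$$
is given by a contraction on $C(\Sigma)$. So the value $W_i$ and the unique maximizer $b_i(\sigma)$ are continuous, and $F(\sigma)=\prod_ib_i(\sigma)$ is a strictly positive economy.

By induction on the length of $w$, a solution of (4) satisfies $\sigma(w)=\prod_ib_i(\sigma_w)$ for every $w$. This is subgame perfection. Finally, if $\nu_{h_t}\to\sigma$ along a subsequence, the continuation profile $w\mapsto F(\nu_{h_tw})$ tends to $w\mapsto F(\sigma_w)=\sigma(w)$. //

The next result shows that weak merging cannot be replaced by merging in Theorem 2. Recall that merging implies absolute continuity (Kalai and Lehrer, 1994, Section 2).

**Proposition 1:** For every prior $\nu$, the economies with $\mu[F,\nu]\perp\nu$ form a dense $G_\delta$ set in the uniform topology.

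**Proof:** Singularity means that for each $n$ some finite union of histories $B$ has $\mu[F,\nu](B)-\nu(B)>1-1/n$. For fixed $n$ this condition is open in $F$.

Strictly positive economies are dense. Take one, $F$, and two outcomes $a\ne b$. For small $s>0$, let $F^s$ be obtained by always moving probability $s$ from $b$ to $a$. By the strong law for bounded martingale differences, $\mu[F^s,\nu]$ is carried by the event
$$\frac1T\sum_{t<T}\big(1\{\omega_{t+1}=a\}-F(h_t,\nu)(a)\big)\to s .$$
These events are disjoint for different $s$, so all but countably many are $\nu$-null. //

We turn to prices that are not confined to a finite set. Let $Z$ be a compact metric space with a Borel probability measure $\pi$. Pasts, read backward and padded with a fixed point of $Z$, lie in $Z^{\mathbb N}$. Forecasts are now probability measures on $Z^{\mathbb N}$, with the weak topology. A *noisy economy* is a continuous map from pairs of a past and a forecast into the probability densities in $L^1(\pi)$. An example on an interval is
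$$z_{t+1}=g\Big(z_t,\ E_\nu\Big[\sum_{s\ge1}\delta^sz_{t+s}\,\Big|\,z_1,\dots,z_t\Big]\Big)+\text{noise}.$$
Here the noise is i.i.d. with a density, and $g$ is any continuous function that keeps the price in the interval. Its slope is unrestricted.

**Theorem 3:** There is a measure on $Z^{\mathbb N}$, given by transition densities, with the following property. In every noisy economy and for every $\ell$, the total variation distance between its forecast of the next $\ell$ outcomes and their true conditional law tends to zero a.s.

**Proof:** Take finite Borel partitions of $Z$ with mesh tending to zero. Let $A_t$ consist of the cells of the $t$-th partition that have positive $\pi$-measure. A prior $\nu$ on $\prod_tA_t$ induces a measure $\hat\nu$ on $Z^{\mathbb N}$: draw the cells from $\nu$, then draw the points independently from $\pi$ conditioned on the cells. The forecast of $\hat\nu$ depends only on the history $h$ of cells. Denote it by $\hat\nu_h$; it is continuous in $\nu$.

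For each $h$ choose a past $x(h)$ compatible with it. A noisy economy $F$ defines the feedback map
$$\bar F(h,\nu)(a)=\int_aF(x(h),\hat\nu_h)\,d\pi .$$
Noisy economies form a separable space under the uniform $L^1$ distance. Take a dense sequence $(F_k)$ and apply Theorem 1 to $(\bar F_k)$.

Fix $F$, and let $\mu$ be the true law of the cells. The set of pasts compatible with a history of length $t$ has diameter tending to zero with $t$, uniformly over histories. Since $F$ is uniformly continuous, the following three distributions differ by a quantity that tends to zero uniformly: $\mu(\cdot|h_t)$, $\bar F(h_t,\nu)$, and the cell probabilities of the true transition density $f_t$. The last part of Theorem 1(b) therefore applies for every $n$. It follows that the distance between $\nu(\cdot|h_t)$ and the cell probabilities of $f_t$ tends to zero a.s.

The operators that average over the cells of $A_t$ are contractions of $L^1(\pi)$. They converge to the identity on continuous functions, hence on all of $L^1(\pi)$, and hence uniformly on the compact range of $F$. So the $L^1$ distance between $f_t$ and the transition density of $\hat\nu$ tends to zero a.s. The proof of Lemma 2 applies unchanged. //

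## 4. Differential Information

Let agents $i=1,\dots,I$ have information sequences $(\mathcal P^i_t)$. Each now acts on his own conditional probabilities.

Call a set of two-sided sequences of outcomes and blanks *local* if it depends on finitely many coordinates. For a local set $B$, let $B_t$ be the event that $\omega$, padded with blanks and centered at date $t$, lies in $B$. Let $J$ be the countable set of pairs of local sets. The *opinion* of agent $i$ at date $t$ is the array
$$\big(\nu(B_t\mid C_t\cap P^i_t)\big)_{(B,C)\in J}\in[0,1]^J,$$
with the entry zero when the conditioning event is empty. It contains his beliefs about the unobserved past, his forecasts, and his forecasts contingent on further events. Each entry is continuous in the prior $\nu$.

**Definition 4:** An *economy with differential information* is a continuous map $F:X\times([0,1]^J)^I\to\Delta(A)$. It is evaluated at the current situation and opinions, and so defines a feedback map. An information sequence has *bounded delay* if there is a $d$ such that $\mathcal P_t$ refines $\mathcal H_{t-d}$ for all $t\ge d$.

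**Theorem 4:** Fix the agents' information sequences. There is a prior $\nu$ such that, in every economy with differential information and for every agent $i$,

(i) $\nu$ almost weakly merges to $\mu=\mu[F,\nu]$ in $(\mathcal P^i_t)$;

(ii) if $F$ is strictly positive and $(\mathcal P^i_t)$ has bounded delay, then $\nu$ weakly merges to $\mu$ in $(\mathcal P^i_t)$.

**Proof:** These economies again form a separable space. Apply Theorem 1 to a dense sequence $(F_k)$.

(i) Fix $0<\eta<1$. Mix $F$ with the uniform distribution, giving the latter weight $\eta$, and choose $F_k$ within $\eta/|A|$ of the mixture. Then $F_k\ge(1-\eta)F$. By Theorem 1(a),
$$\mu(B)\le(6k^2/\alpha)(1-\eta)^{-t}\,\nu(B)\quad\text{for all }B\in\sigma(\mathcal H_t). \tag{5}$$

The passage from such a bound to almost weak merging is due to Lehrer and Smorodinsky (1996). We include a proof. Fix $\ell$ and $0\le r<\ell$, and put $\mathcal Q_s=\mathcal P^i_{r+\ell s}$, with realized cell $Q_s$. Let
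$$\gamma_s=\sum_{B\in\mathcal Q_{s+1}}\sqrt{\mu(B|Q_s)\,\nu(B|Q_s)}\ \in(0,1].$$
Then $\sqrt{\nu(Q_s)/\mu(Q_s)}\big/(\gamma_0\cdots\gamma_{s-1})$ is a nonnegative martingale, so it is a.s. bounded. By (5), almost surely
$$-2\sum_{s<S}\log\gamma_s\le O(1)+\ell S\log\frac1{1-\eta}.$$
The usual comparison of total variation with Hellinger affinity gives $(e^\ell_{r+\ell s})^2\le1-\gamma_s^2\le-2\log\gamma_s$. Divide by $S$, and let first $S\to\infty$ and then $\eta\to0$. Adding over $r$ shows that the squared errors, and hence the errors, vanish on average.

(ii) By compactness, $F$ gives every outcome probability at least some $c>0$. The cell $P^i_t$ lies between $h_t$ and $h_{t-d}$, so $\mu(P^i_t|h_{t-d})\ge c^d$. For $B\in\sigma(\mathcal H_{t+\ell})$,
$$\mu(B|P^i_t)=\frac{\mu(B\cap P^i_t\mid h_{t-d})}{\mu(P^i_t\mid h_{t-d})},$$
and the same holds for $\nu$. Let $\epsilon_t$ be the error in $(\mathcal H_t)$ at date $t-d$ and horizon $\ell+d$. The two numerators differ by at most $\epsilon_t$, and so do the two denominators. Therefore $|\mu(B|P^i_t)-\nu(B|P^i_t)|\le2\epsilon_t/c^d$. By Corollary 1, $\epsilon_t\to0$ a.s. //

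By combining lists, one prior can serve any countable collection of profiles of information sequences.

We now specialize to delayed observation. Let $A=\prod_iA^i$, with $I\ge2$ and every $|A^i|\ge2$. At date $t$, agent $i$ knows his own coordinate up to date $t$ and coordinate $j$ up to date $\tau_{ij}(t)$. The functions $\tau_{ij}$ are deterministic and nondecreasing, with $0\le\tau_{ij}(t)\le t$. The case $\tau_{ij}=0$, in which he never sees coordinate $j$, is allowed.

**Theorem 5:** In this model the following are equivalent.

(i) There are priors, common or not, such that in every strictly positive economy with differential information each agent's prior weakly merges to the truth in his own information sequence.

(ii) All the delays $t-\tau_{ij}(t)$ are bounded.

**Proof:** Theorem 4 shows that (ii) implies (i). For the converse, suppose that $t-\tau(t)$ is unbounded for some $\tau=\tau_{ij}$. We construct strictly positive economies that ignore all opinions, and show that agent $i$ errs in one of them. A faint message is placed in coordinate $j$ and is amplified by successive majority votes. It reaches agent $i$'s own coordinate before he has seen any trace of it. Majorities on many scales were used by Bramson and Kalikow (1993) for a different purpose.

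Fix maps of $A^i$ and $A^j$ onto $\{-1,1\}$, and let $y_s$ and $z_s$ be the resulting signs at date $s$. The two signs are independent given the past, so it suffices to specify their conditional means. Given the signs, the outcome is uniform among those compatible with them.

**Step 1 (the amplifier):** A date has *level* $m\ge0$ if it is an odd multiple of $2^m$. Let $N_m=16^{m+2}$. An *$m$-block* is an interval of dates $(rN_m,(r+1)N_m]$ with $r\ge0$. It contains $2^{3m+7}$ dates of level $m$. Its *vote* is the sign of the sum of $z_s$ over those dates, with ties counted as $1$. Let $V_m(s)$ be the vote of the last $m$-block that ends before $s$, or $1$ if there is none. The conditional means are
$$\tfrac12V_0(s)\ \text{ for }y_s,\qquad 2^{-m-1}V_{m+1}(s)\ \text{ for }z_s\text{ if }s\text{ has level }m. \tag{6}$$

**Step 2 (the messages):** For $M=0,1,\dots$ we choose a multiple $b_M$ of $N_M$. Let $C^M_M$ be the $M$-block that begins just after $b_M$. For $m=M,\dots,1$, let $C^M_{m-1}$ be the $(m-1)$-block that begins just after $C^M_m$. Let $T_M$ be the first date after $C^M_0$, so that $T_M\le b_M+2N_M$. With $T_{-1}=0$, we require
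$$b_M\ge T_{M-1}\quad\text{and}\quad\tau(T_M-1)\le b_M. \tag{7}$$
To arrange this, take $t$ with $t-\tau(t)\ge T_{M-1}+3N_M$. Let $b_M$ be the least multiple of $N_M$ that is at least $\max\{\tau(t),T_{M-1}\}$. Then $T_M\le t$, and (7) follows.

For $\theta\in\{-1,1\}^{\{0,1,\dots\}}$, let $F_\theta$ follow (6) with one exception. At the dates of level $M$ in $C^M_M$, the mean of $z_s$ is $2^{-M-1}\theta_M$. Let $\mu_\theta$ be the resulting measure.

All means lie in $[-\frac12,\frac12]$, so all transition probabilities are bounded away from zero. To check continuity, set the mean of $z_s$ to zero at all levels above $m$. This changes $F_\theta$ by at most $2^{-m-2}$. The new map depends only on the date modulo $N_{m+1}$ and on the last $\max\{2N_{m+1},T_m\}$ entries of the past, since the blanks reveal the date when it is at most $T_m$. Thus $F_\theta$ is a uniform limit of maps that depend on finitely many coordinates of the situation. It is therefore a strictly positive economy.

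**Step 3 (the message arrives):** Condition on the history before $C^M_m$. The signs $z_s$ of level $m$ in this block are then i.i.d. Their mean is $2^{-m-1}$ times an input, which is $\theta_M$ if $m=M$ and the vote of $C^M_{m+1}$ otherwise. By Hoeffding's inequality, the vote differs from the input with probability at most
$$\exp\big(-\tfrac12\cdot2^{3m+7}\cdot2^{-2m-2}\big)=\exp(-2^{m+4}).$$
These bounds add up to less than $0.01$. So $V_0(T_M)=\theta_M$ with probability at least $0.99$, and
$$E_{\mu_\theta}(\theta_M\,y_{T_M})\ge0.49. \tag{8}$$

**Step 4 (the agent does not anticipate it):** Generate the signs and the outcomes from independent uniform variables. Keep these variables fixed and reverse $\theta_M$. Nothing changes up to date $b_M$. No sign $z_s$ of level above $M$ changes, because each level reads only the level above it. The signs of level $M$ do not change before $C^M_M$.

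Suppose that the signs of level $m$ do not change before $C^M_m$. Then $V_m(s)$ does not change up to the end of $C^M_m$. If $m\ge1$, it follows that the signs of level $m-1$ do not change before $C^M_{m-1}$. By induction, $V_0(s)$ and $y_s$ do not change for $s<T_M$. In view of (7), the law of agent $i$'s information at date $T_M-1$ does not depend on $\theta_M$.

Take any prior for agent $i$. Let $f_M$ be his conditional expectation of $y_{T_M}$ at date $T_M-1$, and let $g_M$ be the true one given the same information. Now draw the coordinates of $\theta$ by fair coin tosses. By the preceding paragraph, $\theta_Mf_M$ has mean zero. By (8), $\theta_Mg_M$ has mean at least $0.49$. His error $e^1_{T_M-1}$ is at least $|g_M-f_M|/2$, so it has mean at least $0.24$ for every $M$.

By bounded convergence, there is a $\theta$ for which $E_{\mu_\theta}e^1_t$ does not tend to zero. In the economy $F_\theta$ his errors do not vanish, even in probability. //

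**Remark 2:** Strict positivity cannot be dropped from Theorem 4(ii), even with a delay of one period. Let $(y_s,z_s)$ equal $(1,\theta_s)$ with probability $1/s$ and $(-1,1)$ otherwise. This is a continuous economy. The agent sees $y_s=1$ infinitely often, and each time he must forecast $\theta_s$, which he will see in the next period. If $\theta$ is drawn by fair coin tosses, any prior errs by at least $1/2$ on infinitely many of these occasions.

**Remark 3:** The economies in the proof of Theorem 5 use seasons of unbounded length and a memory that fades without being finite. We do not know whether unbounded delays also rule out a single weakly merging prior for the smaller class of strictly positive economies with finite memory and no seasons.
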